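\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{manyfoot}
\usepackage{xcolor}
\theoremstyle{thmstyleone}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{thmstyletwo}
\newtheorem{remark}{Remark}
\theoremstyle{thmstylethree}
\newtheorem{definition}{Definition}
\newcommand{\Pt}{\tilde{P}}
\newcommand{\Pp}{P_{\mathrm{post}}}
\newcommand{\smi}[1]{\texttt{#1}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Four per bond, or two]{Four per bond with postselection, two with a flip count: sharp worst-case run costs for locally shared molecular cup encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{A cup encoder prepares one quantum state, a ``word'', for each atom of a molecule and makes one Bell measurement for each of its $n$ bonds. Naik and Krishnan showed that all these measurements succeed with probability at most $2^{-n}$. We determine how many runs are needed to tell two molecules apart. Words may be arbitrary states, tuned to the pair, but each may depend only on a bounded neighbourhood of its atom, including any ring digits written there. If failed runs are discarded, the hardest pair needs $4^{n+o(n)}$ runs. If each run also reports how many Bell outcomes contain a bit flip, the hardest pair needs $2^{n+o(n)}$ runs. Counting all four Bell outcomes still leaves a cost of at least $2^{n/2-o(n)}$. The lower bounds come from moving an ether oxygen by one place along a chain, and they hold for any gates and any training. The upper bounds cover every pair of accepted molecules with at least one bond each. They rest on a tree polynomial whose terms of logarithmic degree in one variable already identify an ordered tree of bounded degree.}

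\maketitle

%% =====================================================================
\section{Introduction}\label{sec:intro}

In a compositional quantum model, the structure of the input decides the wiring of the circuit. The parts of the input are prepared as separate states and then joined by Bell measurements, called cups \cite{coecke2010,lambeq}. Naik and Krishnan \cite{nk} recently built such a model for molecules, with atoms as the parts and bonds as the cups.

They proved that a run on a molecule with $n$ bonds is kept with probability at most $2^{-n}$. They also found numerically that some isomers have almost the same output state and differ mainly in how often a run is kept. They left open whether better training could widen these separations, and whether the failed Bell outcomes are of any use.

The bound $2^{-n}$ prices one kept run. It does not say how many runs are needed before two molecules can be told apart. We settle this in the worst case, in a setting that favours the encoder. Any word states are allowed, and they may be chosen with the two molecules in view. The one restriction is that sharing is \emph{local}: atoms that look alike out to a fixed distance get the same word. There are three main results.

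\begin{enumerate}
\item \textbf{With postselection, a bond costs a factor of four.} Two unbranched isomers need $\Omega(4^n)$ runs under any local sharing, even if the success rate and the output state are both used. Conversely, any two molecules can be told apart in $4^n2^{O(\log^2 n)}$ runs by words tuned to them (Theorem~\ref{thm:rec}).
\item \textbf{One count from the failed runs takes the square root of the cost.} Suppose each run also reports the number of bonds whose Bell outcome contains a bit flip. The worst-case cost is then $2^{n+o(n)}$, again with bounds on both sides (Theorem~\ref{thm:flip}). No extra gate or measurement is needed.
\item \textbf{Counting every outcome does not remove the exponential.} With the totals of all four Bell outcomes, one run on the hardest pair has trace distance $2^{-n/2+o(n)}$ under the best local words (Theorem~\ref{thm:tally}).
\end{enumerate}

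We also prove that training cannot close the gap between success rate and output state for isomers that differ at the far end of a long chain (Proposition~\ref{prop:state}). Following \cite{nk}, the label \textbf{[M]} marks a statement with a mathematical proof. This paper contains no numerical experiments.

%% =====================================================================
\section{Background and related work}\label{sec:background}

\paragraph{The cost of cups.} The closest earlier result is the bound of \cite{nk}, which holds for all normalised words. Their run counts for pairs of molecules are numerical and refer to sampled or briefly trained angles. Other work lowers the cost by changing the circuit: by bending wires to remove cups \cite{lorenz2023}, by applying the tensors one after another \cite{arad2010}, or by discarding qubits \cite{mudiscocat}. We keep the circuit and vary only the words and what is written down after a run.

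\paragraph{Polynomials that identify trees.} Rooted trees are determined by several two-variable polynomials, such as those of Gordon and McMahon \cite{gordon1989} and of Liu \cite{liu2021}. Our recursion is a variant of Liu's. The usual proof factorises the whole polynomial, so it does not say which terms differ. We need a differing term of low degree, since that degree controls the size of the signal. The effect of truncating a tree polynomial has been studied for the $U$-polynomial, where no fixed truncation identifies all trees \cite{aliste2017}.

\paragraph{Borrowed tools.} Cancellation between two copies of a chain goes back to Karlin and McGregor \cite{karlin1959}. That $2\times2$ matrices satisfy identities which string diagrams do not is also well known \cite{selinger2012}. Lemma~\ref{lem:cheb} is a weak form of estimates of Borwein, Erd\'elyi and K\'os \cite{bek1999}, and its use of Chebyshev polynomials appears in sequence reconstruction too \cite{krasikov1997}.

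%% =====================================================================
\section{The model: from strings to readouts}\label{sec:model}

\subsection{Networks}

We use the compiler of \cite{nk}. It accepts SMILES strings over a finite set of atom labels, with single-digit ring labels. Each heavy atom has one qubit, a \emph{port}, for each of its bonds. One atom, the \emph{anchor}, has an extra output port. The atom's \emph{type} lists its ports in order, giving for each bond its class and whether the other atom is written earlier or later. Its \emph{word} is a unit vector on its ports.

Contracting the two ports of every bond gives a vector $u_X\in\mathbb{C}^2$. Write $\Pt_X=\norm{u_X}^2$. The Frobenius norm $\norm{\cdot}_F$ is submultiplicative, so $\Pt_X\le1$, and every contracted set of words has norm at most 1 \cite{nk}.

In a \emph{run}, all words are prepared and all bonds are measured in the Bell basis. The run is \emph{kept} if every outcome is $\Phi^+$. With $n$ bonds, the kept amplitude is $v_X=2^{-n/2}u_X$ and its probability is $\Pp(X)=2^{-n}\Pt_X$.

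\subsection{Names and tables}

\begin{definition}
The \emph{name} of an atom consists of its label, its type and the ring digit on each of its ring-opening or ring-closing ports. A \emph{table of radius $r$} assigns a word to each atom. The word depends only on the names of the atoms within $r$ bonds and on the ports that join them.
\end{definition}

There are finitely many names. For molecules without rings, radius 0 means sharing by element and full type. All sharing schemes in \cite{nk} have radius 0, whatever their gates, except the scheme with positional names and the unshared control.

\subsection{Readouts and costs}

We compare three readouts. Each contains the one before it.
\begin{itemize}
\item \textbf{Record:} a flag saying whether the run was kept and, if so, the output qubit. This is the record of \cite{nk}.
\item \textbf{Flip count:} the flag, the output qubit and the number $K$ of bonds with outcome $\Psi^+$ or $\Psi^-$. We call these bonds \emph{flipped}.
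\item \textbf{Tally:} the output qubit and the number of bonds with each of the four outcomes.
\end{itemize}

A \emph{pair} consists of two accepted strings, each with at least one bond, whose labelled molecular graphs are not isomorphic. Its \emph{cost at a table} is the least $N$ for which some joint measurement on the readouts of $N$ runs identifies the molecule with error at most 1\%, given equal priors.

Fix $r\ge0$. Let $C_{\rm rec}(n)$, $C_{\rm flip}(n)$ and $C_{\rm tally}(n)$ be the largest cost over pairs with at most $n$ bonds per molecule, when each pair gets its best table of radius $r$. Likewise, let $\delta(n)$ be the smallest trace distance between the tallies of one run, when each pair gets its best table. In the next three theorems $n\to\infty$, and constants may depend on $r$.

\begin{theorem}[Record]\label{thm:rec} \textbf{[M]}
$\Omega(4^n)\le C_{\rm rec}(n)\le 4^n\,2^{O(\log^2n)}$.
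\end{theorem}

\begin{theorem}[Flip count]\label{thm:flip} \textbf{[M]}
$2^{\,n-O(\sqrt n\log n)}\le C_{\rm flip}(n)\le 2^{\,n+O(\sqrt n\log^3 n)}$.
\end{theorem}

\begin{theorem}[Tally]\label{thm:tally} \textbf{[M]}
$2^{-n/2-O(\sqrt n\log^3 n)}\le\delta(n)\le O(n^3)\,2^{-n/2}$. Hence $C_{\rm tally}(n)=\Omega(2^{n/2}/n^3)$.
\end{theorem}

Section~\ref{sec:lower} gives the hard pair. Section~\ref{sec:upper} gives the tables, all of radius 0.

An error of 1\% requires trace distance at least $0.98$ between the two $N$-run states. If one run has (square-root) fidelity $F$, that distance is at most
\begin{equation}\label{eq:fvg}
\sqrt{1-F^{2N}}\le\sqrt{2N(1-F)},
\end{equation}
by the Fuchs--van de Graaf inequality \cite{fuchs1999}. It is also at most $N$ times the trace distance of one run.

%% =====================================================================
\section{What no local table can do}\label{sec:lower}

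\subsection{Two ethers and a shift identity}

For $a\ge 2r+5$, take the isomers
\[
X=\smi{C}^{a}\,\smi{O}\,\smi{C}^{a}\,\smi{O},\qquad Y=\smi{C}^{a+1}\,\smi{O}\,\smi{C}^{a-1}\,\smi{O},
\]
where a power means repetition. Both have $n=2a+1$ bonds. As for ethanol in \cite{nk}, the anchor is the first carbon. Odd $n$ is enough, because the quantities in the theorems are monotone in $n$.

Every carbon more than $r$ bonds from the first atom and from both oxygens has the same word. We view it as a $2\times2$ matrix $A$, with $\norm{A}_F=1$. These carbons form two stretches, of lengths $(h,h+1)$ in $X$ and $(h+1,h)$ in $Y$, where
\begin{equation}\label{eq:h}
h=a-2r-1\ge4,\qquad 2h=n-4r-3.
\end{equation}
The remaining words agree in the two molecules. Grouping them gives
\[
u_X=LA^hBA^{h+1}R,\qquad u_Y=LA^{h+1}BA^hR.
\]
Let $X_0$ and $Y_0$ be the short networks obtained by deleting $h$ copies of $A$ from each stretch.

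\begin{lemma}[Shift identity]\label{lem:shift} \textbf{[M]}
For a square matrix $M$ and $h\ge1$, put $Z_h=M^h\otimes M^{h+1}-M^{h+1}\otimes M^h$.
\begin{enumerate}
\item[(i)] If $M$ is $2\times2$, then $Z_h=(\det M)^h\,(I\otimes M-M\otimes I)$.
\item[(ii)] If $M$ has any size and $\norm{M}_F\le1$, then $\norm{Z_h}_F\le8\cdot2^{-h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $E=M^h\otimes M^h$ and $J=I\otimes M-M\otimes I$, so that $Z_h=EJ=JE$. Let $\Pi$ project onto the antisymmetric subspace. Since $J$ anticommutes with the swap, $J=\Pi J+J\Pi$. Hence
\[
Z_h=(E\Pi)J+J(E\Pi).
\]
In dimension two $E\Pi=(\det M)^h\Pi$, which proves (i).

In any dimension $E\Pi=((M\otimes M)\Pi)^h$. The operator norm of $(M\otimes M)\Pi$ is the product of the two largest singular values of $M$. If $\norm{M}_F\le1$, this product is at most $\tfrac12$, and $\norm{(M\otimes M)\Pi}_F\le1$. So $\norm{E\Pi}_F\le2^{1-h}$. The operator norm of $J$ is at most 2, which proves (ii).
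\end{proof}

\subsection{The record}

\begin{proposition}\label{prop:reclow} \textbf{[M]}
At every table of radius $r$, the record cost of $X$ and $Y$ is at least $2^{-4r-7}\,4^n$.
\end{proposition}

\begin{proof}
Put $p=\norm{v_X}^2$ and $q=\norm{v_Y}^2$. The records have fidelity $F=\sqrt{(1-p)(1-q)}+\lvert\langle v_X,v_Y\rangle\rvert$, so
\[
1-F\le\tfrac12\big(\sqrt{1-p}-\sqrt{1-q}\big)^2+\tfrac12\norm{v_X-v_Y}^2\le\norm{v_X-v_Y}^2 .
\]
The last step holds because $p,q\le\frac12$ and $s\mapsto\sqrt{1-s^2}$ is 1-Lipschitz on $[0,2^{-1/2}]$. By Eq.~\eqref{eq:fvg}, any two molecules with $n$ bonds therefore need
\begin{equation}\label{eq:general}
N\ge\frac{2^n}{4\,\norm{u_X-u_Y}^2}.
\end{equation}
For our pair, Lemma~\ref{lem:shift}(i) gives $u_X-u_Y=(\det A)^h(u_{X_0}-u_{Y_0})$. Since $\lvert\det A\rvert\le\frac12$, this vector has norm at most $2^{1-h}$. So $N\ge2^{n+2h-4}$, and Eq.~\eqref{eq:h} finishes the proof.
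\end{proof}

For $r=0$ and 21 bonds, the proposition demands $2^{35}\approx3\times10^{10}$ runs. The bound of \cite{nk} gives about $2\times10^6$ per kept run.

\begin{remark}[Tied CNOT words] \textbf{[M]}
Under the keys H3 and H8 of \cite{nk}, both ports of a chain carbon share one angle $\theta$. With $c=\cos(\theta/2)$ and $s=\sin(\theta/2)$, the CNOT word is $A=\left(\begin{smallmatrix}c^2&cs\\ s^2&cs\end{smallmatrix}\right)$, so $\det A=\frac14\sin2\theta$. The same proof then gives at least $2^{-10}\,8^n$ runs.
\end{remark}

\subsection{The flip count}

Here a small difference between the two distributions is not enough. To reach $2^n$, we must also show that the difference is spread over values of $K$ that are much more likely than the difference itself.

\begin{proposition}\label{prop:fliplow} \textbf{[M]}
At every table of radius $r$, the flip-count cost of $X$ and $Y$ is at least $4^h\,2^{-O(\sqrt h\log h)}$, with an absolute implied constant.
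\end{proposition}

\begin{proof}
\emph{Step 1: a classical experiment.} Replacing every flag by ``not kept'' moves the $N$-run state by at most $N2^{-n}$ in trace distance. The joint state of $K$ and the output qubit is unchanged if we measure all bond ports in the computational basis, because this refines the same bond parities as the Bell measurement does. The words then give independent bit strings, and $K$ counts the bonds whose two bits differ. The output state depends only on the bit $\alpha$ at the anchor's bond port.

Let $p_X,p_Y$ be the laws of $(K,\alpha)$, and put $H=\sum(\sqrt{p_X}-\sqrt{p_Y})^2$. By Eq.~\eqref{eq:fvg}, we need $0.98\le2N2^{-n}+\sqrt{NH}$. It therefore suffices to prove
\begin{equation}\label{eq:H}
H\le4^{-h}\,2^{O(\sqrt h\log h)}.
\end{equation}

\emph{Step 2: the difference.} Put $\pi_{st}=\lvert A_{st}\rvert^2$. In the generating function $\sum_Kp(K,\alpha)\,\omega^K$, a copy of $A$ and the bond before it contribute the matrix $\left(\begin{smallmatrix}1&\omega\\ \omega&1\end{smallmatrix}\right)\pi$. Its determinant is $(1-\omega^2)\det\pi$.

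Let $c$ run over the bit assignments of $X_0$ and of $Y_0$. Write $w_c$ for the probability of $c$ and $K_c$ for its number of flipped bonds, so that $\sum_c w_c=2$. Lemma~\ref{lem:shift}(i) gives
\begin{equation}\label{eq:diff}
(p_X-p_Y)(K,\alpha)=(\det\pi)^h\sum_{(c,j)}\pm\, w_c\binom hj .
\end{equation}
The sum is over those $c$ with anchor bit $\alpha$ and those $j\in\{0,\dots,h\}$ with $K_c+2j=K$.

Define $g\ge0$ by $g^2=\max(\pi_{00}\pi_{11},\,\pi_{01}\pi_{10})$. Then $\lvert\det\pi\rvert\le g^2\le\frac14$. If $g^2\le\frac18$, then $H\le\sum\lvert p_X-p_Y\rvert\le2\cdot4^{-h}$ and we are done. So assume $g^2>\frac18$.

Call $j$ \emph{central} if $\sqrt h\le j\le h-\sqrt h$. Split the right side of Eq.~\eqref{eq:diff} as $\Delta_1+\Delta_2$, where $\Delta_1$ collects the central terms. The other binomial coefficients are small, so
\begin{equation}\label{eq:edge}
\sum_{K,\alpha}\lvert\Delta_2\rvert\le4^{-h}\,2^{O(\sqrt h\log h)}.
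\end{equation}

\emph{Step 3: many assignments with the same count.} Keep only the two bit patterns of $A$ whose probabilities have product $g^2$. Each is determined by its second bit, and each has probability above $\frac18$. After a port with bit $e_0$, insert a block of $h$ such words. Let their second bits be $e_1,\dots,e_h$, and require $e_h=e_0$, so that the next bond is unaffected. Suppose the sequence $e_0,\dots,e_h$ changes value $m$ times. The block then adds $m$ flipped bonds if the patterns are $00$ and $11$, and $h-m$ if they are $01$ and $10$.

For even $m>0$ there are $\binom hm$ such blocks. In a uniformly random one, each of the $m+1$ constant pieces has mean length $(h+1)/(m+1)$. So among $e_1,\dots,e_h$, the value $e_0$ outnumbers the other value by between $0$ and $h/m$ on average. By the inequality of arithmetic and geometric means, the blocks have total probability at least
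\[
\binom hm\, g^h\,8^{-h/m}.
\]

Now let $j$ be central. Extend $c$ by one block at the start of each stretch, adding $2j$ flipped bonds in all. This takes $2j$ changes in the first case and $2(h-j)$ in the second. Divide them into two even numbers, each within 1 of half the total. Neighbouring binomial coefficients differ by a factor of at most $h$, so the extensions have total probability at least $w_cS_j$, where
\[
S_j=2^{-O(\sqrt h)}\,g^{2h}\binom hj^2 .
\]
Each extension is a bit assignment of $X$ or of $Y$, and it determines $(c,j)$. Thus $(p_X+p_Y)(K,\alpha)\ge\sum w_cS_j$, summed over the central terms of Eq.~\eqref{eq:diff}.

\emph{Step 4: comparison.} By the Cauchy--Schwarz inequality,
\[
\sum_{K,\alpha}\frac{\Delta_1^2}{p_X+p_Y}\le\sum_{c}\;\sum_{j\text{ central}}\frac{w_c\,g^{4h}\binom hj^2}{S_j}\le2(h+1)\,2^{O(\sqrt h)}g^{2h}\le4^{-h}\,2^{O(\sqrt h)},
\]
where cells with $p_X+p_Y=0$ are omitted. Each term of $H$ is at most $\lvert p_X-p_Y\rvert$ and at most $(p_X-p_Y)^2/(p_X+p_Y)$. Considering the larger of $\lvert\Delta_1\rvert$ and $\lvert\Delta_2\rvert$, it is at most $2\lvert\Delta_2\rvert+4\Delta_1^2/(p_X+p_Y)$. With Eq.~\eqref{eq:edge}, this proves Eq.~\eqref{eq:H}.
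\end{proof}

\subsection{The tally}

\begin{proposition}\label{prop:tallylow} \textbf{[M]}
At every table of radius $r$, the tallies of one run on $X$ and on $Y$ have trace distance at most $2^{O(r+1)}\,n^3\,2^{-n/2}$.
\end{proposition}

\begin{proof}
Bell outcome $o$ inserts a matrix $\sigma_o$ on its bond, where the four $\sigma_o$ are orthonormal for the Frobenius inner product. Give outcome $o$ a weight $\omega_o$ of modulus 1. Let $\Gamma_X(\omega)$ be the sum, over all outcome strings, of the unnormalised output density matrix times the product of the weights. The coefficients of $\Gamma_X$ are the blocks of the tally state.

Take a singular value decomposition $A=U\Sigma W$, and put $A_1=U\Sigma^{1/2}$ and $A_2=\Sigma^{1/2}W$. Put also $B_o=A_2\sigma_oA_1$. A stretch of $j$ copies of $A$, with its $j-1$ inner bonds, contributes
\[
(A_1\otimes\bar A_1)\,M^{j-1}\,(A_2\otimes\bar A_2),\qquad M=\sum_o\omega_o\,B_o\otimes\bar B_o .
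\]
The numbers $\operatorname{tr}(B_o^\dagger B_{o'})$ are the entries, in the basis $\sigma_o$, of the map $S\mapsto A_2^\dagger A_2\,S\,A_1A_1^\dagger$. Therefore
\[
\norm{M}_F^2\le\sum_{o,o'}\lvert\operatorname{tr}(B_o^\dagger B_{o'})\rvert^2=\norm{A_2^\dagger A_2}_F^2\,\norm{A_1A_1^\dagger}_F^2=\norm{\Sigma}_F^4=1 .
\]
The rest of the network is the same for $X$ and $Y$. It has $O(r+1)$ bonds and tensors, with entries of modulus at most 1. So $\Gamma_X-\Gamma_Y$ is the image of $Z_{h-1}$ under a linear map of norm $2^{O(r+1)}$. By Lemma~\ref{lem:shift}(ii), its norm is at most $2^{O(r+1)}2^{-h}$ for every $\omega$. The same bound holds for each coefficient, and there are at most $(n+1)^3$ tallies.
\end{proof}

\subsection{The output state alone}

The determinant also limits what training can do for pairs of the kind studied in \cite{nk}, such as n-alkyl and isoalkyl esters.

\begin{proposition}\label{prop:state} \textbf{[M]}
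Let $X'$ and $Y'$ have $n$ bonds each. Suppose their networks share a part that contains the anchor and ends in a chain of $d$ two-port words. Suppose the last bond of this chain is the only link to the rest. If both outputs are non-zero, the trace distance $D$ of the normalised output states satisfies
\[
D\,\sqrt{\Pt_{X'}\Pt_{Y'}}\le2^{-d-1}.
\]
\end{proposition}

\begin{proof}
The outputs have the form $LA_1\cdots A_dR_{X'}$ and $LA_1\cdots A_dR_{Y'}$. The left side equals $\lvert\det[u_{X'},u_{Y'}]\rvert$. Each of the $d+1$ shared matrices has determinant of modulus at most $\frac12$, and $\lvert\det[R_{X'},R_{Y'}]\rvert\le1$.
\end{proof}

A test on the kept states needs $\Omega(1/D^2)$ of them. For the molecule with the smaller $\Pt$, collecting these takes $\Omega(2^{n+d})$ runs on average, at every table.

The flag can do much better if some name occurs in $Y'$ but not in $X'$, as that of a branching carbon may. Prepare all ports in $\ket0$, except for the parent port of that name, in $\ket1$. (If the name belongs to the first atom, use a child port.) Then $\Pp(X')=2^{-n}$ and $\Pp(Y')=0$, so $O(2^n)$ runs suffice.

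%% =====================================================================
\section{What a tuned table can do}\label{sec:upper}

The words in this section are small perturbations of fixed states, and the fixed states lose a factor of two per bond. The perturbations have size at most about $1/n$, which keeps their effect on the norm bounded. The task is to make two molecules differ at a low order in this small parameter.

\subsection{A tree polynomial that separates at logarithmic order}

Deleting the ring-closure bonds of a string leaves an ordered tree, rooted at the first atom. Number the names $1,\dots,\Lambda$ and label each node by its name. This labelled tree determines the molecule, because a closing digit pairs with the last earlier atom that opens the same digit. A label fixes the number of children. By valence, that number is at most an absolute constant $b$.

For a tree $T$ with root label $\ell$ and child subtrees $T_1,\dots,T_k$, define
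\begin{equation}\label{eq:z}
z_T(x,y)=\ii\ell y+x\prod_{j=1}^k\big(z_{T_j}(x,y)+jy\big).
\end{equation}
The empty product is 1, and the coefficients are Gaussian integers. Let $\lvert T\rvert$ be the number of nodes. By induction,
\begin{equation}\label{eq:shape}
z_T\equiv x^{\lvert T\rvert}+\ii\ell y\pmod{xy},\qquad\deg_x\big(z_T-x^{\lvert T\rvert}\big)<\lvert T\rvert .
\end{equation}

\begin{theorem}[Logarithmic order]\label{thm:tree} \textbf{[M]}
Let $T\ne T'$ be ordered labelled trees as above, each with at most $s$ nodes. Then $z_T-z_{T'}$ contains a monomial of $y$-degree at most $b(1+\log_2s)$.
\end{theorem}

\begin{proof}
If the sizes differ, the monomial $x^{\lvert T\rvert}$ will do. For a polynomial $P$ and $t>0$, let $\nu_t(P)$ be the least value of $\kappa+\lambda/t$ over the monomials $x^\lambda y^\kappa$ of $P$. This does not increase with $t$. We show by induction that distinct trees of equal size $s$ satisfy
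\[
\nu_s(z_T-z_{T'})\le b(1+\log_2s).
\]

If the root labels differ, the monomial $y$ occurs and $\nu_s\le1$. This covers $s=1$. Otherwise the roots have the same number $k$ of children, and $T_m\ne T'_m$ for some $m$. By symmetry assume $t:=\lvert T_m\rvert\ge\lvert T'_m\rvert$.

Put $f_j=z_{T_j}+jy$ and $f'_j=z_{T'_j}+jy$. Let $c_j$ and $c'_j$ be the coefficients of the monomial $y$ in these polynomials. Both have real part $j$. By Eq.~\eqref{eq:shape} and the formal implicit function theorem, there is a power series
\[
\eta(x)=-x^t/c_m+O(x^{t+1})\qquad\text{with}\qquad f_m(x,\eta)=0 .
\]
Substituting $y=\eta$ in Eq.~\eqref{eq:z} gives
\begin{equation}\label{eq:sub}
(z_T-z_{T'})(x,\eta)=-x\prod_{j=1}^kf'_j(x,\eta).
\end{equation}
The left side has order at least $t\,\nu_t(z_T-z_{T'})$ in $x$. We compute the order of the right side from
\[
f'_j(x,\eta)=x^{\lvert T'_j\rvert}-(c'_j/c_m)\,x^t+O(x^{t+1}).
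\]
For $j\ne m$ we have $c'_j\ne c_m$, so this factor has order exactly $\min(\lvert T'_j\rvert,t)$. For $j=m$ there are two cases.

\emph{Case $\lvert T'_m\rvert<t$.} The factor has order $\lvert T'_m\rvert\le t-1$. The right side of Eq.~\eqref{eq:sub} then has order at most $bt$, so $\nu_s\le\nu_t\le b$.

\emph{Case $\lvert T'_m\rvert=t$.} Put $P=z_{T'_m}-z_{T_m}$, so that $f'_m(x,\eta)=P(x,\eta)$. By Eq.~\eqref{eq:shape}, $\deg_xP<t$. Distinct monomials $x^\lambda y^\kappa$ of $P$ therefore acquire distinct orders $\lambda+t\kappa$, and the lowest cannot cancel. The factor has order $t\,\nu_t(P)$, which by induction is at most $tb(1+\log_2t)$. The remaining factors, including $x$, have total order
\[
1+\sum_{j\ne m}\min(\lvert T'_j\rvert,t)\le\min(s-t,\,bt)\le tb\log_2(s/t).
\]
The last step uses $s/t-1\le\log_2(s/t)$ when $s\le2t$, and $1\le\log_2(s/t)$ otherwise. Adding the orders and dividing by $t$ gives $\nu_s\le\nu_t\le b(1+\log_2s)$.
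\end{proof}

In plain terms, each step up the tree is charged only for the logarithm of the growth in size. The charges telescope, however deep the tree is.

For the rest of the section, let $X,Y$ be any pair with at most $n$ bonds per molecule, and so at most $n+1$ atoms. Write $z_X,z_Y$ for their tree polynomials, and put
\[
\Delta=z_Y-z_X,\qquad y_0=\frac1{4(\Lambda+b^2)(n+1)}.
\]
Let $\kappa$ be the least $y$-degree in $\Delta$. By Theorem~\ref{thm:tree}, $\kappa=O(\log n)$. For $\lvert x\rvert\le1$, $\lvert y\rvert\le y_0$ and $0\le j\le b$, induction gives $\lvert z_T+jy\rvert\le(1+(\Lambda+b)y_0)^{\lvert T\rvert}$. On this domain, therefore,
\begin{equation}\label{eq:bounded}
\lvert z_X\rvert,\ \lvert z_Y\rvert\le2,\qquad\lvert\Delta\rvert\le4 .
\end{equation}
In all tables below, the output port and the ports of ring-closure bonds are prepared in $\ket0$. These bonds contribute 1 to the contraction and are never flipped.

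\subsection{The record}

\begin{proposition}\label{prop:recup} \textbf{[M]}
Some table of radius 0 has $\Pp(X)=0$ and $\Pp(Y)\ge4^{-n}\,2^{-O(\log^2n)}$.
\end{proposition}

\begin{proof}
A non-zero Gaussian integer has modulus at least 1. By Cauchy's estimate, there are $x,y$ with $\lvert x\rvert=1$, $\lvert y\rvert=y_0$ and $\lvert\Delta(x,y)\rvert\ge y_0^\kappa$. Fix them. For a name $\ell$ with $k$ children, define a vector on its child ports by
\[
\phi_\ell=\ii\ell y\,\ket0^{\otimes k}+x\bigotimes_{j=1}^k\big(\ket1+jy\ket0\big).
\]
Its norm is at most $\Lambda y_0+e^{b^2y_0}\le e^{1/(4(n+1))}$.

A name shows whether its atom is written first, since only that atom has no bond to an earlier one. Use the following words, normalised, with the parent port listed first:
\[
\begin{cases}
\phi_\ell-z_X(x,y)\,\ket0^{\otimes k}&\text{for a first atom},\\[2pt]
\ket0\otimes\ket0^{\otimes k}+\ket1\otimes\phi_\ell&\text{for any other atom}.
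\end{cases}
\]
A first atom has $k\ge1$, so its word has coefficient $x$ on $\ket1^{\otimes k}$ and is not zero.

Before normalisation, Eq.~\eqref{eq:z} shows by induction that a subtree $T$ contracts to $\ket0+z_T\ket1$. The whole network then gives the amplitude $z_X-z_X=0$ for $X$, and $\Delta(x,y)$ for $Y$. By Eq.~\eqref{eq:bounded}, the first word has bounded norm. Each of the at most $n$ other words has squared norm at most $2e^{1/(n+1)}$. Hence $\Pt_Y=\Omega(2^{-n}y_0^{2\kappa})$. Finally, $\Pp(Y)\ge2^{-n}\Pt_Y$ and $y_0^{2\kappa}=2^{-O(\log^2n)}$.
\end{proof}

The test answers $Y$ if any of $\lceil5/\Pp(Y)\rceil$ runs is kept. With Proposition~\ref{prop:reclow}, this proves Theorem~\ref{thm:rec}.

\subsection{The flip count}

The law of $K$ depends only on probabilities, so we can no longer choose the phase of $x$. The next lemma replaces Cauchy's estimate.

\begin{lemma}\label{lem:cheb} \textbf{[M]}
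Let $P\ne0$ have degree at most $d$, where $d\ge1$, and Gaussian integer coefficients of modulus at most $Q$. Then $\lvert P(\xi)\rvert\ge2^{-O(\sqrt d\log(4dQ))}$ for some $\xi\in[0,e^{-1/d}]$.
\end{lemma}

\begin{proof}
Write $P(\xi)=\sum_{j\ge s}c_j\xi^j$ with $c_s\ne0$. Put $\rho=e^{-1/d}$ and $m=\lceil\sqrt d\log_2(4dQ)\rceil$. Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of the first kind, and set
\[
q(t)=t\,\frac{\mathrm{Ch}_m(t/\rho)}{\mathrm{Ch}_m(1/\rho)}=\sum_{l=1}^{m+1}q_lt^l .
\]
We have $\mathrm{Ch}_m(1/\rho)\ge\frac12(1+d^{-1/2})^m\ge2dQ$. So $q(1)=1$ and $\lvert q\rvert\le1/(2dQ)$ on $[0,\rho]$. It follows that
\[
\tfrac12\le\Big\lvert\sum_jc_j\,q(\rho^{j-s})\Big\rvert=\Big\lvert\sum_{l=1}^{m+1}q_l\,\rho^{-sl}P(\rho^l)\Big\rvert .
\]
The moduli of the coefficients of $\mathrm{Ch}_m$ sum to at most $3^m$, so $\sum\lvert q_l\rvert\le(3e)^m$. Also $\rho^{-sl}\le e^{m+1}$. Hence $\lvert P(\rho^l)\rvert\ge2^{-O(m)}$ for some $l\ge1$.
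\end{proof}

\begin{proposition}\label{prop:flipup} \textbf{[M]}
Some table of radius 0 has
\[
\big\lvert\E_X[\ii^K]-\E_Y[\ii^K]\big\rvert\ge2^{-n/2-O(\sqrt n\log^3n)},
\]
or else gives $K$ two different constant values on $X$ and $Y$.
\end{proposition}

\begin{proof}
Suppose some name occurs a different number of times in $X$ and $Y$. Prepare its parent port in $\ket1$, or a child port if it names a first atom. Prepare all other ports in $\ket0$. Then $K$ is the number of atoms with that name, and we are done. So assume that $X$ and $Y$ have the same number $V$ of atoms and the same first name.

\emph{Parameters.} Write $\Delta=\sum_{l\ge\kappa}P_l(x)y^l$. By Eq.~\eqref{eq:bounded} and Cauchy's estimate, $4y_0^{-l}$ bounds both the coefficients of $P_l$ and its values on the unit disc. Apply Lemma~\ref{lem:cheb} to $P_\kappa(-\ii\xi)$ with $d=n+1$. It gives $\xi\in[0,e^{-1/(n+1)}]$ with
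\[
\lvert P_\kappa(-\ii\xi)\rvert\ge\tau,\qquad\text{where }\ 1\ge\tau\ge2^{-O(\sqrt n\log^2n)}.
\]
Put $\varepsilon=\tau y_0^\kappa/16$, $y=\varepsilon y_0$ and $x=-\ii\xi$. The term $l=\kappa$ has modulus at least $16\varepsilon^{\kappa+1}$, and the later terms sum to at most $8\varepsilon^{\kappa+1}$ in modulus. So
\begin{equation}\label{eq:real}
\lvert\Delta(x,y)\rvert\ge8\varepsilon^{\kappa+1}\ge2^{-O(\sqrt n\log^3n)}.
\end{equation}

\emph{Words.} Write port bits as signs: $s_0$ on the parent port and $s_1,\dots,s_k$ on the child ports. Put
\[
G_\ell=-\ell y+\xi\prod_{j=1}^k(s_j+jy).
\]
This function is real, and $\lvert G_\ell\rvert\le\Lambda y_0+e^{-1/(n+1)+b^2y_0}\le1$. Let $\bar G_\ell$ be its mean over uniform signs. Relative to uniform signs, give a first atom the probability density $1+\frac12(G_\ell-\bar G_\ell)$, and any other atom the density $1+s_0G_\ell$. The amplitudes of each word are the square roots of these probabilities.

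\emph{The mean.} As in Proposition~\ref{prop:fliplow}, $K$ has the law of the number of bonds with unequal signs. Put $\mu=(1+\ii)/2$. A bond with signs $s,s'$ contributes the factor $\mu(1-\ii ss')$ to $\ii^K$.

For the subtree $T$ of an atom other than the first, let $K_T$ count the flipped bonds inside it. We claim that
\[
\E[\ii^{K_T}]=\mu^{\lvert T\rvert-1},\qquad\E[s_0\,\ii^{K_T}]=\mu^{\lvert T\rvert-1}\,\ii z_T(x,y).
\]
Assume this for the child subtrees. Given $s_j$, the subtree $T_j$ and the bond above it contribute $\mu^{\lvert T_j\rvert}(1+s_jz_{T_j})$. Over uniform signs, $\prod_j(1+s_jz_{T_j})$ has mean 1, and its product with $G_\ell$ has mean
\[
-\ell y+\xi\prod_j(z_{T_j}+jy)=\ii z_T .
\]
Averaging against the density $1+s_0G_\ell$ proves the claim. The same two means at the first atom give
\[
\E_X[\ii^K]=\mu^{V-1}\Big(1+\tfrac12\big(\ii z_X-\bar G_\ell\big)\Big),
\]
and likewise for $Y$, with the same $\ell$. The difference has modulus $\frac12\,2^{-(V-1)/2}\lvert\Delta(x,y)\rvert$. Since $V-1\le n$, Eq.~\eqref{eq:real} finishes the proof.
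\end{proof}

Suppose the two means differ by $\gamma$. By Chebyshev's inequality, the average of $\ii^K$ over $O(\gamma^{-2})$ runs identifies the molecule. With Proposition~\ref{prop:fliplow}, this proves Theorem~\ref{thm:flip}. The two laws of $K$ also have trace distance at least $\gamma/2$, and the tally determines $K$. With Proposition~\ref{prop:tallylow}, this proves Theorem~\ref{thm:tally}.

%% =====================================================================
\section{Discussion}\label{sec:discussion}

\paragraph{Where the factor of four comes from.} One factor of two per bond is the postselection cost found in \cite{nk}. The other is the price of carrying information along a chain. A normalised word has $\lvert\det A\rvert\le\frac12$, so it cannot pass on two directions without shrinking at least one. Counting flips removes the first factor and leaves the second.

\paragraph{Would wider bonds help?} They would not help the record. With ports of dimension $\chi\ge2$ and maximally entangled cups, $\Pp=\chi^{-n}\Pt$. Lemma~\ref{lem:shift}(ii) still gives $\norm{u_X-u_Y}\le8\cdot2^{-h}$ for the two ethers. The words of Proposition~\ref{prop:recup} fit inside two levels of each port. The same proofs therefore give a worst-case cost of $(2\chi)^n2^{o(n)}$.

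\paragraph{Must the table depend on the pair?} For the record, yes. There are $3^{n-1}$ different chains with $n$ bonds that start with \smi{C}, end with \smi{O} and use \smi{C}, \smi{N} and \smi{O} in between. Up to a phase, their outputs at any one table lie in the unit ball of $\mathbb{R}\times\mathbb{C}$. Two of them are therefore within $O(3^{-n/3})$ of each other. By Eq.~\eqref{eq:general}, that pair needs $\Omega((2\cdot3^{2/3})^n)$ runs, and $2\cdot3^{2/3}>4.16$.

\paragraph{What is new, and what is not.} The encoder, the record and the bound $2^{-n}$ are due to Naik and Krishnan. Exterior squares, recursive tree polynomials and the Chebyshev estimate are known tools. The contributions here are the matching exponents of Theorems~\ref{thm:rec}--\ref{thm:tally} and the logarithmic bound of Theorem~\ref{thm:tree}.

\paragraph{Scope and limitations.} The three main theorems concern the hardest pair, and many pairs are cheaper. The lower bounds need local sharing. They do not cover readouts that say which bond gave which outcome. The upper bounds use general word states rather than CNOT or KCZ words, and they assume noiseless circuits. Their tables depend on the pair and on how it is written, including its ring digits. For the full tally we have determined the exponent of the one-run distance, but not that of the number of runs. The latter lies between $2^{n/2-o(n)}$ and $2^{n+o(n)}$.

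%% =====================================================================
\section{Conclusion}\label{sec:conclusion}

With local sharing and the best words for each pair, a postselected cup encoder needs $4^{n+o(n)}$ runs on its hardest pair of molecules. Two unbranched ethers already force this cost, so no choice of gates or training can lower it. Failed Bell outcomes do help: the number of flipped bonds brings the worst case down to $2^{n+o(n)}$. Even the totals of all four outcomes, however, leave the cost exponential in the number of bonds.

\end{document}
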